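# Critical Decay Rate and Shannon Capacity of Covariance Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Weight decay lets an associative memory learn an endless stream of items, apparently at a large cost in capacity. We determine what the decayed weights contain when they are read optimally. For $n$ neurons with activity $a$ there is a critical decay rate $1-2h(a)/n$, where $h$ is the binary entropy. If the decay is faster, almost every item whose trace exceeds the synaptic noise can be recalled from an arbitrarily weak cue. If it is slower, almost all of these items are erased. Just on the fast side, weights with a large number $b$ of bits store asymptotically $b$ bits each, which no learning rule can exceed. For unbiased patterns the critical rate is exactly $4^{-1/n}$ at every network size $n\ge3$. The proof rests on an entropy inequality whose constants do not depend on the dimension.

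## 1 Introduction

This paper determines how much of the past is retained by an associative memory that learns with weight decay.

A network that learns on-line has to make room for new items. The simplest way is to multiply all weights by a factor $1-\varepsilon$ at each step. Akaho [1] asked for the best such factor. For recall by one step of threshold dynamics, he found $\varepsilon$ of order $\log n/n$ and a capacity of order $n/\log n$, a constant fraction of the capacity of batch learning.

That answer describes the learning rule and the method of recall together, and it leaves open the questions about the rule itself. Is an item that cannot be recalled really gone? Which decay rate is best when the weights are read as well as possible? How much is lost by learning on-line with so simple a rule?

We answer these questions for weights of high precision. Items are erased by slow decay and preserved by fast decay, with a sharp transition between the two. At the transition, nothing is lost to first order in comparison with any other memory of the same size.

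Section 2 describes the model. Section 3 gives the optimal decay rate and the capacity, and section 4 describes what happens to each item. All proofs are in section 5.

## 2 Associative memory model

Memories that forget have mostly been studied together with a particular method of recall. Mézard, Nadal and Toulouse [16] obtained about $0.05n$ items for exponential decay and attractor dynamics by the replica method. Storkey [19] reported about $0.25n$ for a modified rule. Benna and Fusi [4] obtained nearly linear lifetimes from synapses with several bounded variables, and Savin, Dayan and Lengyel [17] studied approximate Bayesian recall. In these approaches the other items act as noise.

Optimal inference of the items from a Hebbian matrix has been analyzed when the rank is fixed [8] or grows slowly [3]. For rank proportional to $n$, methods of statistical physics are used in [2][5]. With decay, the matrix has full rank and contains infinitely many items.

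We use the model of [1]. The components of the items $\boldsymbol s(t)$ are independent. Each equals $1-a$ with probability $a$ and $-a$ otherwise, where the activity $a\in(0,1)$ is fixed. The learning rule is

$$w_{ij}(t+1)=(1-\varepsilon)w_{ij}(t)+s_i(t)s_j(t),\qquad i<j. \tag{1}$$

Put $\lambda=1-\varepsilon=e^{-\gamma}$, and let $d=n(n-1)/2$ be the number of weights. Write $\boldsymbol s^{(\mu)}$ for the item of age $\mu\ge0$ and $x_\mu=(s^{(\mu)}_is^{(\mu)}_j)_{i<j}\in\mathbb R^d$ for its increment. The stationary weights are

$$W=\sum_{\mu\ge0}\lambda^\mu x_\mu . \tag{2}$$

Each weight has mean $0$ and variance $v^2=a^2(1-a)^2/(1-\lambda^2)$.

We say that the weights have *$b$ bits of precision* if what can be observed is

$$Y=W+\sigma Z,\qquad \sigma=2^{-b}v, \tag{3}$$

where $Z$ is an independent standard normal vector. This is also the stationary state when normal noise is added to the weights at every learning step. Digital weights are treated in section 3. The items older than

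$$T=\frac{b\log2}{\gamma} \tag{4}$$

together contribute no more variance than the noise, and we call $T$ the *horizon*.

Logarithms are natural. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $h(a)=-a\log a-(1-a)\log(1-a)$.

## 3 Memory capacity and optimal decay rate

A *cue* $\hat{\boldsymbol s}$ for an item $\boldsymbol s$ is made by keeping each component independently with probability $\rho\in(0,1)$ and drawing it afresh otherwise. The correlation $\rho$ may be arbitrarily small. Put $h_\rho=H(s_i\mid\hat s_i)$, so that $h_\rho\to h(a)$ as $\rho\to0$. Fix a tolerance $\alpha\in(0,1/2)$ with $h(\alpha)<h_\rho$. This condition ensures that the cue alone cannot meet the tolerance.

The item of age $\mu$ is *stored* if some function of $Y$ and of a cue for this one item reproduces it with an expected fraction of wrong components at most $\alpha$. No information on the other items is supplied, and the computation is unrestricted. The *capacity* $M$ is the number of stored items.

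**Theorem 1** *Let $\varepsilon=c/n$ with $c>0$ fixed. As $n$ and $b$ tend to infinity in any manner,*

$$\frac{M}{bn}\longrightarrow\begin{cases}(\log 2)/c, & c>2h(a),\\[2pt] 0, & c<2h(a).\end{cases} \tag{5}$$

*Thus the optimal decay rate and the optimal capacity, approached as $c$ decreases to $2h(a)$, are*

$$1-\varepsilon_{\rm opt}=1-\frac{2h(a)}{n},\qquad M_{\rm opt}=\frac{b\log2}{\varepsilon_{\rm opt}}=\frac{bn\log2}{2h(a)} . \tag{6}$$

*Moreover, every memory whose state carries at most $(b+1)d$ bits of information about the items satisfies*

$$M\le\frac{(b+1)\,n\log 2}{2\{h_\rho-h(\alpha)\}} . \tag{7}$$

The bound (7) covers every on-line or batch rule, local or not, that uses $d$ weights with $2^b$ levels or with the signal-to-noise ratio of (3). It agrees asymptotically with (6) as $\rho,\alpha\to0$, while (6) does not depend on $\rho$ or $\alpha$. Hence the rule (1) is asymptotically optimal among all memories that allow accurate recall from weak cues. For $a=1/2$ its capacity is $bn/2$. Since $b$ may grow arbitrarily slowly, any given fraction below one of this limit is reached with a precision independent of $n$.

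The capacity is also reached by digital synapses. Let each weight be rounded after every step to one of $2^B$ equally spaced levels spanning $[-1/\varepsilon,1/\varepsilon]$. Once the initial state has decayed, it differs from the exact weight by at most $3\cdot2^{-B}/\varepsilon^2$. Let the reader add normal noise with $\sigma=n^22^{-B}/\varepsilon^2$. Given the items, the result is within total variation distance $3\sqrt d/n^2\to0$ of (3), with $b=B-O(\log n)$. So for $c>2h(a)$ and $B/\log n\to\infty$, at least $(1-o(1))Bn(\log2)/c$ items are stored.

This reverses the usual comparison with batch learning. If $M$ items are learned without decay, each weight takes at most $(M+1)^2$ values. By (7), they can all be stored only if $M=O(n\log n)$, whatever the precision. For $b\gg\log n$, decay therefore increases the capacity by an unbounded factor.

## 4 Recall and erasure of each pattern

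Theorem 1 comes from a stronger statement, in which no cue appears. Apart from a vanishing fraction of the ages, the weights hold either almost all of the information in an item or almost none of it.

**Theorem 2** *Let $\varepsilon=c/n$, and fix $\delta\in(0,1)$. As $n$ and $b$ tend to infinity in any manner, the following hold uniformly in $\mu$.*

1. *If $c>2h(a)$ and $\mu\le(1-\delta)T$, then $H(\boldsymbol s^{(\mu)}\mid Y)=o(n)$.*
2. *If $c<2h(a)$ and $\mu\ge\delta T$, then $I(\boldsymbol s^{(\mu)};Y)=o(n)$.*
3. *For every $c$, if $\mu\ge(1+\delta)T$, then $I(\boldsymbol s^{(\mu)};Y)=o(n)$.*

The critical rate has a simple meaning. One step of decay shrinks volumes in weight space by the factor $e^{-d\gamma}$, and so makes room for $d\gamma\simeq cn/2$ nats. A new item brings $nh(a)$ nats. When there is enough room, the histories remain distinguishable although they are merely added together. When there is slightly too little, almost the whole past is lost.

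For unbiased patterns the transition occurs already in a network of fixed size, and recall needs no cue and makes no error. In this case $x_\mu$ is equivalent to the item up to its sign, which the rule (1) cannot record.

**Theorem 3** *Let $a=1/2$. Fix $n\ge3$, a rational decay rate $\lambda\in(1/2,1)$ and $\delta\in(0,1)$, and let $b\to\infty$.*

1. *If $\lambda<4^{-1/n}$, then $H(x_\mu\mid Y)\to0$ uniformly for $\mu\le(1-\delta)T$. In particular, the exact weights $W$ almost surely determine every item of the infinite past, up to sign and in the correct order.*
2. *If $\lambda>4^{-1/n}$, then $I(\boldsymbol s^{(\mu)};Y)\to0$ uniformly for $\mu\ge\delta T$. Even the newest item is not determined by the exact weights: $H(x_0\mid W)>0$.*

At $\lambda=4^{-1/n}$ the horizon is exactly $bn/2$. Each item has $n-1$ bits, so the items within the horizon have exactly $bd$ bits.

Some arithmetic condition on $\lambda$ is needed in Theorem 3. If $\lambda+\lambda^2=1$, the newest three items $(\boldsymbol s,\boldsymbol s',\boldsymbol s')$ and $(\boldsymbol s',\boldsymbol s,\boldsymbol s)$ give the same weights. Theorems 1 and 2 need no such condition.

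## 5 Proof of theorems

The law of $W$ is a self-similar measure in $\mathbb R^d$. We first prove a general theorem on the information carried by such measures. Its outline follows Hochman [10][11], but we need constants that do not depend on the dimension.

Let $V$ be a Euclidean space of dimension $p$, and let $Z$ be an independent standard normal vector in $V$. For a bounded random vector $X$ in $V$, define

$$I_X(u)=\frac1p I(X;X+e^{-u}Z),\qquad D_X(u)=\frac1p E\bigl|Z-E[Z\mid X+e^{-u}Z]\bigr|^2 .$$

We use four standard facts.

- **(F1)** $0\le D_X\le1$ and $I_X(u)=\int_{-\infty}^uD_X$. This is the relation between information and mean square error [9].
- **(F2)** $I_X(u)\le\frac12\log(1+e^{2u}E|X|^2/p)$. This is the capacity bound for the Gaussian channel.
- **(F3)** $e^{2u}(1-D_X(u))$ is nondecreasing in $u$. It is $1/p$ times the Fisher information of $X+e^{-u}Z$, which cannot increase when independent noise is added [18].
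- **(F4)** If $A$ and $B$ are independent, then $D_{A+B}\ge D_A$, since knowing $B$ can only help to estimate $Z$. Hence $I_{A+B}\ge I_A$.

Call a random vector *isotropic* if its law is invariant under a group of orthogonal maps that has no invariant subspace other than $0$ and $V$. The following inequality is the key step.

**Lemma 1** *Let $A$ and $B$ be independent and bounded, and let $B$ be isotropic. For all real $u$ and all $\tau=e^{-\nu}\in(0,1)$,*

$$\sqrt{D_{A+B}(u)-D_B(u)}\ \ge\ \tau\,(1-D_B(u))\sqrt{D_A(u+\nu)}-\tau^2 . \tag{8}$$

*Proof.* By scaling we may take $u=0$. Write $\|\cdot\|$ for the $L^2$ norm of a random vector, and put

$$\psi=E[Z\mid B+Z],\qquad \psi'=E[Z\mid A+B+Z],\qquad \kappa=1-D_B(0).$$

Since $\psi=E[Z\mid A,\,A+B+Z]$, orthogonality of conditional expectations gives

$$p\{D_{A+B}(0)-D_B(0)\}=\|\psi-\psi'\|^2 . \tag{9}$$

The matrix $E[\psi Z^{\mathsf T}]=E[\psi\psi^{\mathsf T}]$ is symmetric, has trace $\kappa p$, and commutes with the group. Its eigenspaces are invariant, so it is $\kappa$ times the identity. Also $E\psi=0$. The expansion of $E[\psi\mid Z]$ in Hermite polynomials is therefore

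$$E[\psi\mid Z]=\kappa Z+\sum_{k\ge2}\phi_k(Z),\qquad \sum_{k\ge2}\|\phi_k(Z)\|^2\le\|\psi\|^2\le p,$$

where $\phi_k$ is the component of degree $k$.

Write $Z=\tau Z_1+\sqrt{1-\tau^2}\,Z_2$ with independent standard normal vectors $Z_1,Z_2$. By Mehler's formula, $E[\phi_k(Z)\mid Z_1]=\tau^k\phi_k(Z_1)$. Hence

$$E[\psi\mid A,Z_1]=\tau\kappa Z_1+r,\qquad \|r\|\le\tau^2\sqrt p .$$

On the other hand, $\psi'$ is a function of $(A+\tau Z_1,B,Z_2)$, and $(B,Z_2)$ is independent of $(A,Z_1)$. So $E[\psi'\mid A,Z_1]=f(A+\tau Z_1)$ for some function $f$. Conditional expectation does not increase the norm, and therefore

$$\|\psi-\psi'\|\ge\|\tau\kappa Z_1-f(A+\tau Z_1)\|-\tau^2\sqrt p\ge\tau\kappa\sqrt{pD_A(\nu)}-\tau^2\sqrt p .$$

The last step is the definition of $D_A(\nu)$ as a least square error. Together with (9), this proves (8). □

The next theorem says that information which a finite history shows at very high precision is already visible in the infinite history, up to the limit set by the dimension.

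**Theorem 4** *For every $\delta\in(0,1)$ and $R\ge1$ there is $U=U(\delta,R)$ with the following property, in every dimension $p$. Let $X_0,X_1,\dots$ be independent copies of an isotropic vector with finitely many values. Let $0<\chi\le R$, and put*

$$A_k=\sum_{j<k}e^{-j\chi}X_j,\qquad X=\sum_{j\ge0}e^{-j\chi}X_j .$$

*Suppose that $E|X|^2\le Rp$ and that, for some $\theta$,*

$$I_{A_k}(Rk\chi)\ge\theta k\chi\qquad\text{whenever }R\le k\chi\le U . \tag{10}$$

*Then $I_X(u)\ge(\min\{\theta,1\}-\delta)u$ for all $u\ge U$.*

*Proof.* We may assume $\delta<\theta\le1$. We have $X=X_0+e^{-\chi}X'$, where $X'$ is a copy of $X$ independent of $X_0$. The chain rule gives

$$g(u):=\frac{I_X(u)-I_X(u-\chi)}{\chi}=\frac{I(X_0;X+e^{-u}Z)}{\chi p}. \tag{11}$$

By the last expression, $g$ is nondecreasing. By (F1), $g(u)$ is the average of $D_X$ over $[u-\chi,u]$, so $0\le g\le1$.

Define, in this order,

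$$\kappa=\frac{\delta e^{-2R}}2,\qquad \tau=e^{-\nu}=\frac\kappa4\sqrt{\frac\delta R},\qquad C=\frac2{\tau^2\kappa^2},\qquad \eta=\frac\delta{8C},$$

$$L=\frac{8(R+\nu)}\delta,\qquad Q=\frac{2R}\eta,\qquad U_0=LQ^{\lceil1/\eta\rceil},\qquad U=\frac{2U_0}\delta .$$

It suffices to show $g(U_0)\ge\theta-\delta/2$. Indeed, summing (11) over those of $u,u-\chi,\dots$ that are at least $U_0$ then gives

$$I_X(u)\ge(\theta-\delta/2)(u-U_0)\ge(\theta-\delta)u\qquad(u\ge U).$$

Suppose instead that $g(U_0)<\theta-\delta/2$. By (F3), for all $u\le U_0$,

$$1-D_X(u)\ge e^{-2\chi}(1-g(u))\ge\kappa .$$

Take any $K=k\chi$ with $L\le K\le U_0/R$. Then $X=A_k+B$, where $B$ is independent of $A_k$ and distributed as $e^{-K}X$. In particular $B$ is isotropic and $D_B(u)=D_X(u-K)$. Lemma 1 gives, for $u\le U_0$,

$$D_{A_k}(u+\nu)\le C\{D_X(u)-D_X(u-K)\}+\frac{2\tau^2}{\kappa^2}.$$

Integrate over $K\le u\le RK$. Using (10), the monotonicity of $I_{A_k}$ and $2\tau^2R/\kappa^2=\delta/8$, we get

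$$\theta K\le I_{A_k}(K+\nu)+C\bigl\{[I_X(RK)-I_X(RK-K)]-[I_X(K)-I_X(0)]\bigr\}+\frac{\delta K}8 . \tag{12}$$

By (F2), $I_X(0)\le R$. Facts (F1) and (F4) and the monotonicity of $g$ then give

$$\begin{aligned}
I_{A_k}(K+\nu)&\le I_X(K)+\nu\le R+Kg(U_0)+\nu,\\
I_X(RK)-I_X(RK-K)&\le Kg(RK),\\
I_X(K)-I_X(0)&=\chi\sum_{j=1}^kg(j\chi)\ge K\{g(\eta K)-\eta\}.
\end{aligned}$$

Substituting these in (12) and dividing by $K$, we obtain

$$\frac\delta2<\theta-g(U_0)\le C\{g(RK)-g(\eta K)\}+\frac{3\delta}8 .$$

Thus $g(RK)-g(\eta K)>\eta$ for every such $K$.

For $0\le i<\lceil1/\eta\rceil$, choose a multiple $K_i$ of $\chi$ in $[LQ^i,2LQ^i]$. This is possible because $L\ge R\ge\chi$. We have $RK_i\le\eta LQ^{i+1}\le U_0$, so the intervals $[\eta K_i,RK_i]$ have disjoint interiors, and $g$ increases by more than $\eta$ on each of them. This contradicts $0\le g\le1$. □

Next we verify (10) for large networks. Here we can afford to waste a constant factor in precision.

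**Lemma 2** *Let $\varepsilon=c/n$ and $\eta>0$. There is $R\ge3$, depending only on $a,c,\eta$, such that the following holds for every $U$ and all sufficiently large $n$. Let $1\le K\le U$ and $K/(2\gamma)\le N\le2K/\gamma$. Let $A=v^{-1}\sum_{l=1}^N\omega_lx_l$, where the $x_l$ are increments of independent items and the $\omega_l\in[e^{-K},1]$ are constants. Then*

$$I(A;A+e^{-RK}Z)\ge(h(a)-\eta)\,nN . \tag{13}$$

*Proof.* Choose $\beta\in(0,1/2)$ with $\beta\log2+h(\beta)<\eta$. Put $m=\lceil\beta n\rceil$, $\zeta=e^{-RK}$ and $A'=A+\zeta Z$. Let $r_i\in\{1-a,-a\}^N$ list the values of neuron $i$ in the $N$ items. Then $A_{ij}=\langle r_i,r_j\rangle$, where

$$\langle r,r'\rangle=v^{-1}\sum_l\omega_lr(l)r'(l).$$

Fix $i>m$. We show that $A'$ and $r_1,\dots,r_m$ nearly determine $r_i$. Call $r\in\{1-a,-a\}^N$ *consistent* if $|A'_{ji}-\langle r,r_j\rangle|\le2\zeta$ for at least $3m/4$ of the indices $j\le m$. By the law of large numbers, $r_i$ is consistent with probability $1-o(1)$. The difference $z\in\{0,\pm1\}^N$ of two consistent vectors satisfies

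$$|\langle z,r_j\rangle|\le4\zeta\quad\text{for at least }m/2\text{ of the indices }j\le m . \tag{14}$$

Fix $z$ with at least $\beta N$ nonzero entries. The variable $\langle z,r_j\rangle$ is a sum of independent centered terms, each bounded by $1/v=O(n^{-1/2})$. For large $n$ we have $v^2\le a^2(1-a)^2/\gamma$, so its variance is at least $\beta e^{-2K}$. By the Berry–Esseen theorem, uniformly for $K\le U$,

$$P(|\langle z,r_j\rangle|\le4\zeta)\le\frac{8\zeta e^K}{\sqrt{2\pi\beta}}+o(1)\le\frac{4e^{-(R-1)K}}{\sqrt\beta}.$$

The $r_j$ are independent. So the probability that (14) holds for some such $z$ is at most

$$3^N\left(\frac{16e^{-(R-1)K}}{\sqrt\beta}\right)^{m/2}.$$

Since $N\le2Kn/c$ and $K\ge1$, this is at most $e^{-n}$ if $R$ is large in terms of $\beta$ and $c$.

Thus, with probability $1-o(1)$, the first consistent vector in a fixed order differs from $r_i$ in fewer than $\beta N$ entries. A Hamming ball of this radius has at most $e^{Nh(\beta)}$ points, so

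$$H(r_i\mid A',r_1,\dots,r_m)\le N\{h(\beta)+o(1)\}.$$

It follows that

$$H(r_1,\dots,r_n\mid A')\le mN\log2+nN\{h(\beta)+o(1)\}\le\eta nN .$$

Finally, $I(A;A')=nNh(a)-H(r_1,\dots,r_n\mid A')$. □

A bound on the total information does not by itself say anything about one old item hidden under many newer ones. To reach a single item, we compare the network with two others, which learn slightly more and slightly fewer items.

Fix an integer $q\ge2$ and let $J=\{0,q,2q,\dots\}$. For $\mu\in J$, take independent auxiliary items $\tilde{\boldsymbol s}^{(\mu)}$ with increments $\tilde x_\mu$. Put

$$W^+=W+\sum_{\mu\in J}\lambda^\mu\tilde x_\mu,\qquad W^-=W-\sum_{\mu\in J}\lambda^\mu x_\mu,\qquad Y^\pm=W^\pm+\sigma Z .$$

When the ages are grouped in blocks of $q$, each of $W^\pm/v$ is a series of the form in Theorem 4, with $\chi=q\gamma$. Its mean square norm is at most $2d$. From now on $u=b\log2=\gamma T$.

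**Lemma 3** *Let $\varepsilon=c/n$ and $\theta^\pm=(1\pm1/q)\,2h(a)/c$. As $n,b\to\infty$,*

$$I(W^\pm;Y^\pm)\ge(\min\{\theta^\pm,1\}-o(1))\,du . \tag{15}$$

*Proof.* Let $V\subset\mathbb R^d$ consist of the weight arrays whose sum at every neuron is zero, and let $P$ be the orthogonal projection onto $V$. Its dimension is $p=d-n$.

For $n\ge4$, permutations of the neurons act irreducibly on $V$. To see this, note that the matrices commuting with their action on $\mathbb R^d$ form a space of dimension three, because two pairs of neurons are equal, overlapping or disjoint. The constant arrays, $V$, and the orthogonal complement of these two are three nonzero invariant subspaces. A further splitting would give four linearly independent projections in that space.

Hence $X=PW^\pm/v$ is built from isotropic blocks, and $E|X|^2\le3p$ for large $n$. Fix $\eta\in(0,1)$, take $R$ from Lemma 2, and then take $U=U(\eta,R)$ from Theorem 4.

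For $K=k\chi\in[R,U]$, the partial sum $A_k$ equals $PA$, where $A$ is as in Lemma 2 with $N=(1\pm1/q)K/\gamma$. The noises in $V$ and in $V^\perp$ are independent. So, by (F2), discarding the $n$ coordinates in $V^\perp$ loses at most $\frac n2\log(1+2de^{2RU}/n)=O(n\log n)$ of the information in (13). Since $n/(\gamma p)\to2/c$, we get, uniformly in this range of $K$,

$$I_{A_k}(RK)\ge(\theta^\pm-3\eta/c-o(1))K .$$

Theorem 4 now gives, for all large $n$ and all $u\ge U$,

$$I(W^\pm;Y^\pm)\ge pI_X(u)\ge(\min\{\theta^\pm,1\}-4\eta/c-\eta)\,pu .$$

As $p/d\to1$ and $\eta$ is arbitrary, (15) follows. □

*Proof of Theorem 2.* Given $\boldsymbol s^{(0)}$, the observation $Y$ is equivalent to the previous weights observed with noise $\sigma/\lambda$. Hence

$$H(\boldsymbol s^{(\mu+1)}\mid Y)\ge H(\boldsymbol s^{(\mu)}\mid W+\sigma Z/\lambda)\ge H(\boldsymbol s^{(\mu)}\mid Y). \tag{16}$$

So uncertainty is nondecreasing with age. Note also that $du=(c/2+o(1))nT$.

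For part 1, choose $q$ with $\theta^+<1$. Let $\Xi$ be the collection of all real and auxiliary items of age less than $T$. Then $H(\Xi)=(\theta^++o(1))du$. The remaining items contribute variance at most $2\sigma^2$ to each weight, so (F2) gives

$$I(W^+;Y^+)-I(\Xi;Y^+)=I(W^+;Y^+\mid\Xi)\le\frac d2\log3 .$$

With (15), this yields

$$H(\Xi\mid Y^+)=o(du). \tag{17}$$

For $\mu\in J$, let $G_\mu$ consist of $Y^+$ and all auxiliary items except $\tilde{\boldsymbol s}^{(\mu)}$. Subtract from $Y^+$ the contributions of these items and of $\boldsymbol s^{(\mu)}$. What remains is a copy of $Y$ in which $\tilde{\boldsymbol s}^{(\mu)}$ is the item of age $\mu$. This copy and its items are independent of the subtracted items. Therefore

$$H(\tilde{\boldsymbol s}^{(\mu)}\mid G_\mu,\boldsymbol s^{(\mu)})=H(\boldsymbol s^{(\mu)}\mid Y). \tag{18}$$

Apply the chain rule to the auxiliary items in $\Xi$. Since further conditioning reduces entropy, (17) and (18) give

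$$\sum_{\mu\in J,\ \mu<T}H(\boldsymbol s^{(\mu)}\mid Y)\le H(\Xi\mid Y^+)=o(nT).$$

At least $\delta T/q-1$ of these ages are at least $(1-\delta)T$. Part 1 now follows from (16).

For part 2, choose $q$ with $\theta^->1$. Independence of the items, the chain rule, (F2) and (15) give

$$\sum_{\mu\in J}I(\boldsymbol s^{(\mu)};Y)\le I\bigl((\boldsymbol s^{(\mu)})_{\mu\in J};Y\bigr)=I(W;Y)-I(W^-;Y^-)=o(du). \tag{19}$$

At least $\delta T/q$ of these ages are at most $\delta T$. By (16), each of their terms is at least $I(\boldsymbol s^{(\mu)};Y)$ for every $\mu\ge\delta T$. This proves part 2.

For part 3, revealing all the other items can only increase the information. Then (F2) gives, for $\mu\ge(1+\delta)T$,

$$I(\boldsymbol s^{(\mu)};Y)\le\frac d2(1-\lambda^2)\lambda^{2\mu}4^b\le d\gamma\,4^{-\delta b}=o(n).\qquad\square$$

*Proof of Theorem 1.* Suppose that an item $\boldsymbol s$ is stored in a memory with any state $Y$. Fano's inequality for each component gives $H(\boldsymbol s\mid Y,\hat{\boldsymbol s})\le nh(\alpha)$. The cue is independent of $Y$ given $\boldsymbol s$, so

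$$I(\boldsymbol s;Y)\ge I(\boldsymbol s;Y\mid\hat{\boldsymbol s})\ge n\{h_\rho-h(\alpha)\}. \tag{20}$$

The items are independent, so the sum of $I(\boldsymbol s^{(\mu)};Y)$ over all ages is at most $(b+1)d\log2$. This proves (7). Also, (20) and parts 2 and 3 of Theorem 2 give the upper bounds in (5).

It remains to show that an item with $H(\boldsymbol s\mid Y)\le\eta n$, where $\eta>0$ tends to zero, is stored. Form the list

$$\mathcal L=\{\boldsymbol z: P(\boldsymbol s=\boldsymbol z\mid Y)\ge e^{-\sqrt\eta\,n}\}.$$

It has at most $e^{\sqrt\eta\,n}$ members. By Markov's inequality, it contains $\boldsymbol s$ with probability at least $1-\sqrt\eta$. Output the member $\boldsymbol z$ that maximizes the likelihood $P(\hat{\boldsymbol s}\mid\boldsymbol z)$ of the cue, or any pattern if the list is empty.

Condition on $\boldsymbol s$ and $Y$. A member at Hamming distance $k$ from $\boldsymbol s$ has likelihood at least that of $\boldsymbol s$ with probability at most

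$$\sum_{\hat{\boldsymbol s}}\sqrt{P(\hat{\boldsymbol s}\mid\boldsymbol s)P(\hat{\boldsymbol s}\mid\boldsymbol z)}=\beta^k,$$

where $\beta=\beta(a,\rho)<1$ because $\rho>0$. The expected fraction of errors is therefore at most

$$\frac\alpha2+\sqrt\eta+e^{\sqrt\eta\,n}\beta^{\alpha n/2},$$

which is eventually less than $\alpha$. By part 1 of Theorem 2, all ages up to $(1-\delta)T$ are stored when $c>2h(a)$. Since $T/(bn)\to(\log2)/c$ and $\delta$ is arbitrary, (5) follows. □

The reader does not need to know the age of the item, provided $\log b=o(n)$. The union of the lists for all ages up to $(1-\delta)T$ still has $e^{o(n)}$ members.

*Proof of Theorem 3.* Now $n$ and $\lambda$ are fixed, and $o(\cdot)$ refers to $b\to\infty$. The increments are invariant in law under permutations and sign changes of the neurons. Sign changes act on the $d$ coordinates by distinct characters, and permutations act transitively on the coordinates. So the increments are isotropic in $\mathbb R^d$ itself.

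Call the coefficient $y_\mu$ of $\lambda^\mu$ in $W^\pm$ its *digit*. Thus $y_\mu=x_\mu$ for $\mu\notin J$, while for $\mu\in J$ it is $x_\mu+\tilde x_\mu$ in $W^+$ and $0$ in $W^-$. Redefine $\theta^\pm=H(y_0,\dots,y_{q-1})/(qd\gamma)$. Then

$$\theta^-=(1-1/q)\theta,\qquad\theta^+\le(1+1/q)\theta,\qquad\text{where}\quad\theta=\frac{(n-1)\log2}{d\gamma}=\frac{\log4}{n\gamma}.$$

Note that $\theta<1$ exactly when $\lambda<4^{-1/n}$.

We check (10) for $X=W^\pm/v$. Two different strings of $kq$ digits give values of $A_k$ that differ in some coordinate by $f(\lambda)/(2v)$. Here $f$ is a nonzero polynomial of degree less than $kq$ with coefficients in $\{0,\pm1,\pm2\}$. Its only possible positive rational roots are $1/2$, $1$ and $2$. If $m$ is the denominator of $\lambda$, it follows that

$$|f(\lambda)|\ge m^{-kq}=e^{-R_0k\chi},\qquad R_0=(\log m)/\gamma .$$

Hence the digits can be read from $A_k+e^{-(R_0+1)k\chi}Z$ with error probability tending to zero as $k\to\infty$. By Fano's inequality, for every $\eta>0$, (10) holds with $\theta^\pm-\eta$ for all $k\chi\ge R$ once $R$ is large enough. So Theorem 4 gives (15) with the present $\theta^\pm$.

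For part 2, choose $q$ with $\theta^->1$. The sum in (19) is now $o(T)$, and (16) gives the first assertion. Next, apply (11) to $W/v$ with $\chi=\gamma$. This gives $I(x_0;Y)\le d\gamma$ for every $b$. Mutual information is lower semicontinuous under convergence in law, so $I(x_0;W)\le d\gamma<H(x_0)$.

For part 1, choose $q$ with $\theta^+<1$, and let $\Xi$ now be the digits of $W^+$ of age less than $T$. Then $H(\Xi)=\theta^+du+O(1)$, and the proof of (17) gives $H(\Xi\mid Y^+)=o(T)$. Let $F$ be the collection of the $\tilde x_\mu$ with $\mu\in J$ and $\mu<T$. With sums over these ages,

$$\sum_\mu H(\tilde x_\mu\mid G_\mu)\le H(F\mid Y^+)\le H(\Xi\mid Y^+)+H(F\mid\Xi)=o(T)+\sum_\mu H(\tilde x_\mu\mid y_\mu).$$

Given $y_\mu$, the variables $\tilde x_\mu$ and $G_\mu$ are independent. The inequality therefore says

$$\sum_\mu I(\tilde x_\mu;y_\mu\mid G_\mu)=o(T).$$

So there is an age $\mu\in J\cap[(1-\delta)T,T)$ with $I(\tilde x_\mu;y_\mu\mid G_\mu)=o(1)$.

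By the symmetry between $x_\mu$ and $\tilde x_\mu$, we have $E[\tilde x_\mu\mid y_\mu,G_\mu]=y_\mu/2$. Pinsker's inequality then gives

$$E\bigl|y_\mu/2-E[\tilde x_\mu\mid G_\mu]\bigr|^2=o(1).$$

Since $y_\mu$ ranges over a fixed finite set, it can be read from $G_\mu$ with error probability $o(1)$. As in (18),

$$H(x_\mu\mid Y)=H(\tilde x_\mu\mid G_\mu,x_\mu)\le H(y_\mu\mid G_\mu)=o(1).$$

The monotonicity (16) holds equally for the increments, and it extends this bound to all smaller ages. Finally, $H(x_\mu\mid W)\le H(x_\mu\mid Y)$ for every $b$, so $H(x_\mu\mid W)=0$ for every $\mu$. □

The last proof uses only that the increments are independent copies of an isotropic vector $x$ whose entries have one fixed absolute value. It therefore applies also to cross-correlation and higher-order memories with unbiased patterns. Their critical decay rate is $e^{-H(x)/d}$, where $d$ is the number of weights.

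## 6 Conclusion

Under optimal recall, covariance learning has a critical decay rate $1-2h(a)/n$. Slower decay erases almost all items within the horizon. Slightly faster decay uses asymptotically every bit of every synapse.

A collapse of retrieval under slow decay was predicted for attractor dynamics in [16]. The transition proved here belongs to the weights themselves. Exponentially decreasing amplitudes are known to reach the Shannon limit in superposition codes [12], and inference can extend the memory of linear networks for sparse inputs [7]. In both cases the reader knows the vectors that are superposed, whereas here they are the unknown items.

Theorem 4 is a dimension-free form, for isotropic measures, of the theorems of Hochman [10][11]. At fixed $n$, the statements of Theorem 3 about exact weights are close to what follows from [11] and the dimension formula of Feng and Hu [6]. Kittle [14] applied Fisher information to self-similar measures, and Kittle and Kogler [15] replaced Hochman's inverse theorem by a summation of variances, with constants that depend on the dimension. The comparison of $W$ with $W^\pm$ is related to the entropy inequality of Kaimanovich and Vershik [13]. To our knowledge, Lemma 1, the uniformity in $n$, and the results on single old items are new.

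Our results concern information and not computation. The recall procedure may take exponential time, and the precision required by the proof is very large. Theorem 1 tolerates a small fraction of wrong components, while the precision needed for exact recall in Theorem 3 may depend on $n$. It remains open whether exact recall without a cue is possible at the rate (6) for all $b\gg\log n$, and how much of this capacity an efficient procedure can reach.
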